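\documentclass[12pt,journal,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{thm}{Theorem}
\newtheorem*{defi*}{Definition}

\begin{document}

\title{Consistency of Sparse Representation Classification by Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
The main theorem of Shen, Chen, Dong and Priebe states that sparse representation classification (SRC) by screening is consistent under a latent subspace mixture model. In this paper we prove it by a pigeonhole count. Once the data space is cut into $N$ small cells, SRC at sparsity level $s$ can fail only in a cell holding at most $s$ of the $n+1$ observations, so its error probability is at most $Ns/(n+1)$. The proof needs no lemma and no analysis of the regression coefficients. It also allows an arbitrary latent distribution, and requires only that the class subspaces meet pairwise at the origin alone.
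\end{abstract}
}

\maketitle

\section{Introduction}
\label{sec:intro}

Sparse representation classification (SRC), introduced by Wright et al.\ \cite{Wright} for face recognition, regresses a testing observation on a few training observations and returns the class that contributes the best fit. When the observations are selected by $\ell 1$ minimization or greedy pursuit, there are geometric conditions under which the representation involves only the correct class \cite{YouVidal}.

This paper concerns the faster version of Shen, Chen, Dong and Priebe \cite{Shen}, which selects by correlation screening \cite{FanLv} and compares the class-wise fits in angle. Their main result \cite[Theorem 2]{Shen} says that the error probability tends to zero when the classes lie in linearly independent subspaces. Their argument is the only earlier one known to us. It uses three lemmas: one restates the decision rule, one keeps combinations of wrong-class observations away from the testing observation, and one shows that the nearest observation of the correct class converges to it. A last step transfers this convergence to the fit of the correct class. That step needs more justification than it is given, because least squares divides the fit among all the selected classes (see Section~\ref{sec:compare}).

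However, there is no need to understand how the fit is divided. If the testing observation has $s$ training observations close by, screening selects a single class and the decision is forced. It remains to count the observations with fewer than $s$ close neighbors, and a compact set has room for only $O(s)$ of them.

Both ideas have precedents. Selecting a single class is the ``no false connections'' property of subspace clustering. Heckel and B\"olcskei \cite{Heckel} establish it for the same screening step, with data uniformly distributed on the unit spheres of the subspaces. Covering arguments are standard for nearest-neighbor rules \cite{Kulkarni}. In particular, \cite[Chapter 19]{SSBD} bounds the mass of thinly sampled cells, and Dasgupta and So \cite[Proposition 2]{Dasgupta} treat separated classes by charging at most one mistake to each ball of a finite cover. Turning a leave-one-out count into an error probability is also classical; see \cite{HLW}. Our contribution is to observe that these ideas alone give the theorem of \cite{Shen}. None of the cited results is used in our proofs.

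Section~\ref{sec:background} fixes the notation and recalls the algorithm. Section~\ref{sec:main} states the consistency theorem, compares the two arguments, and adds a separate bound for arbitrary sparsity levels. Section~\ref{sec:pf} contains the proofs, the main one taking three short paragraphs.

\section{Preliminary}
\label{sec:background}

\subsection*{Notations}
The testing pair $(X,Y)$ and the training pairs $(X_1,Y_1),\ldots,(X_n,Y_n)$ are independent and identically distributed in $\mathbb{R}^m\times[K]$, where $[K]=\{1,\ldots,K\}$. As in \cite{Shen}, every observation is nonzero and is scaled to unit Euclidean norm. A classifier $g_n$ built from the training pairs has error probability
\begin{align*}
L(g_n)=\mathrm{Prob}(g_n(X)\neq Y).
\end{align*}
It is consistent if $L(g_n)$ converges to the Bayes error $L^*$, the least error probability of any classifier.

We write $\theta(u,v)\in[0,\pi]$ for the angle between two vectors. A class with no selected observation has fit zero, and \cite{Shen} leaves its angle unspecified. We set $\theta(u,0)=\pi/2$. The main theorem also holds if such classes are discarded or given any other fixed positive angle; see the remarks after its proof.

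\subsection*{Sparse Representation Classification by Screening}
Algorithm~\ref{alg} restates \cite[Algorithm 2]{Shen}, with the sparsity level $s$ as a parameter. The default level, used in \cite{Shen}, is
\begin{align}
\label{eq:s}
s=\min\{\lfloor n/\log n\rfloor,\,m\}.
\end{align}
Ties in either step may be broken by any fixed rule.

\begin{algorithm}
\caption{SRC by Screening and Angle Rule}
\label{alg}
\begin{algorithmic}
\Statex \textbf{Input}: The training pairs, the testing observation $X$, and an integer $1\le s\le n$.
\Statex
\Statex \textbf{Screening}: Select the $s$ training observations with the largest $|X_i^TX|$, and use them as the columns of $\widehat{\mathcal{X}}$.
\Statex
\Statex \textbf{Regression}: Let $\hat\beta=\widehat{\mathcal{X}}^{+}X$, where $^{+}$ is the Moore--Penrose inverse. The fit of class $k$ is $z_k=\widehat{\mathcal{X}}_k\hat\beta_k$, formed from the columns of that class and their coefficients. Thus $\sum_k z_k$ is the orthogonal projection of $X$ onto the span of the selected observations.
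\Statex
\Statex \textbf{Output}: $g_n^{scr}(X)=\arg\min_{k\in[K]}\theta(X,z_k)$.
\end{algorithmic}
\end{algorithm}

\section{Main Results}
\label{sec:main}

We first recall the model of \cite{Shen} and state their theorem in a stronger, finite-sample form. Its proof does not depend on the two subsections that follow it.

\subsection{Consistency under Latent Subspace Mixture Model}
\label{sec:consistency}

\begin{defi*}[Latent Subspace Mixture Model]
There are matrices $W_1,\ldots,W_K\in\mathbb{R}^{m\times d}$ and a latent variable $U\in\mathbb{R}^d$ such that, before scaling, $X=W_YU$. We denote the column space of $W_k$ by $S_k$.
\end{defi*}

The variable $U$ is continuously supported in \cite{Shen}. We use only that $X$ is a unit vector in $S_Y$.

\begin{defi*}[The Angle Condition]
The model satisfies the angle condition if, for every $k\in[K]$,
\begin{align*}
S_k\cap\sum_{l\neq k}S_l=\{0\}.
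\end{align*}
\end{defi*}

\begin{thm}
\label{thm:main}
Consider a latent subspace mixture model that satisfies the angle condition, or merely $S_k\cap S_l=\{0\}$ for all $k\neq l$. Then $L^*=0$, and there is a constant $N$, depending only on the subspaces, such that
\begin{align}
\label{eq:main}
L(g_n^{scr})\le\frac{Ns}{n+1}\qquad\text{for all }1\le s\le n.
\end{align}
In particular, at the default sparsity level,
\begin{align*}
L(g_n^{scr})\le\frac{N}{\log n}\longrightarrow 0=L^*.
\end{align*}
\end{thm}

The last assertion contains \cite[Theorem 2]{Shen}. For a fixed model the rate is $O(1/n)$, since the default level is at most $m$. The pairwise hypothesis is strictly weaker than the angle condition, as three distinct lines through the origin of a plane show.

\subsection{Comparison with the Original Argument}
\label{sec:compare}

Let $X_{(1)}$ be the training observation nearest to $X$ in angle. The last step in \cite{Shen} infers
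\begin{align}
\label{eq:step}
\theta(X,z_Y)\le\theta(X,X_{(1)})
\end{align}
from the fact that $X_{(1)}$ is selected and has label $Y$. This fact is not enough when other classes are selected too.

For example, in $\mathbb{R}^4$ let $S_1$ be spanned by $e_1,e_2,e_3$ and $S_2$ by $w=(e_2+e_3+e_4)/\sqrt3$, so that the angle condition holds. Take $X=(e_1+e_3)/\sqrt2$, with training observations $e_1,w,e_2,e_2,e_2$. The default level is $s=3$, and screening selects $X_{(1)}=e_1$, then $w$ and $e_2$. Least squares gives
\begin{align*}
z_1=\frac{2e_1-e_2}{2\sqrt2},\qquad z_2=\frac{e_2+e_3+e_4}{2\sqrt2}.
\end{align*}
Hence $\cos\theta(X,z_1)=\sqrt{2/5}$ is less than $\cos\theta(X,X_{(1)})=\sqrt{1/2}$, and Equation~\ref{eq:step} fails.

The original route therefore needs a further argument in addition to its three lemmas. The proof of Theorem~\ref{thm:main} never meets a mixed selection. It compares pairs of unit vectors rather than linear combinations, and a count replaces the convergence of the nearest neighbor. In particular, there is no conditioning on $X$ and no need to show that its neighborhoods have positive probability.

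\subsection{Arbitrary Sparsity Level}
\label{sec:any}

Theorem~\ref{thm:main} gives consistency for every $s=o(n)$. Under the full angle condition, even this restriction can be removed by combining the same count with an estimate for mixed selections.

\begin{thm}
\label{thm:any}
Consider a latent subspace mixture model that satisfies the angle condition. There is a constant $N'$, depending only on the subspaces, such that
\begin{align*}
L(g_n^{scr})\le\frac{N'}{n+1}\qquad\text{for all }1\le s\le n.
\end{align*}
\end{thm}

\section{Proofs}
\label{sec:pf}

\subsection*{Theorem~\ref{thm:main} Proof}
\begin{proof}
Since $X$ lies in exactly one $S_k$, it determines $Y$, and $L^*=0$. Unit vectors $u,v$ from different subspaces are never parallel, so by compactness there is $\mu\in[0,1)$ with $|u^Tv|\le\mu$ for all such pairs. Partition the compact set of unit vectors in $\bigcup_kS_k$ into $N$ Borel cells, small enough that $u^Tv=1-\|u-v\|^2/2>\mu$ whenever $u$ and $v$ share a cell.

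Suppose the cell of $X$ contains at least $s$ training observations. They satisfy $|X_i^TX|>\mu$, hence so do all $s$ selected observations, which therefore have label $Y$. Thus $z_k=0$ for $k\neq Y$, while $z_Y$ is the orthogonal projection of $X$ onto their span. It follows that $\cos\theta(X,z_Y)=\|z_Y\|>\mu\ge0$, and the output is $Y$.

So an error requires $X$ to lie in a cell holding at most $s$ of the $n+1$ observations $X,X_1,\ldots,X_n$. Such cells hold at most $Ns$ observations altogether, and by symmetry each observation has the same probability of lying in one. Taking expectations gives $(n+1)L(g_n^{scr})\le Ns$. At the default level, $s\le n/\log n$ gives the last assertion.
\end{proof}

\subsection*{Remarks on the Proof}

\emph{The constant is free of $m$.} Put $r=\sqrt{(1-\mu)/2}$, and choose in $S_k$ a maximal set of unit vectors at mutual distance at least $r$. The open balls of radius $r/2$ around them are disjoint and lie in a ball of radius $1+r/2$. Comparing volumes in $S_k$ shows that there are at most $(1+2/r)^d$ of them. By maximality, the open balls of radius $r$ cover the unit sphere of $S_k$, and two unit vectors in one such ball have inner product above $\mu$. Assigning each unit vector to the first ball that contains it gives a partition with
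\begin{align*}
N\le K\Big(1+\sqrt{8/(1-\mu)}\Big)^{d}.
\end{align*}
Hence the error tends to zero even if $m$ grows with $n$, provided $K$, $d$ and $\mu$ stay fixed.

\emph{The angle of a zero fit is immaterial.} Discarding zero fits leaves $Y$ as the only candidate in the second paragraph. If instead $\theta(u,0)=c\in(0,\pi]$, choose $\mu\ge\cos c$ at the start, so that $\theta(X,z_Y)<c$.

\emph{The magnitude rule obeys the same bound.} This rule, from \cite{Wright}, minimizes $\|X-z_k\|$ in place of the angle. In the second paragraph we have $\|X-z_Y\|<1=\|X-z_k\|$ for all $k\neq Y$, so Equation~\ref{eq:main} holds for screening followed by either rule.

\subsection*{Theorem~\ref{thm:any} Proof}
\begin{proof}
By the angle condition, for each $k$ there is a linear map $P_k$ on $\mathbb{R}^m$ that is the identity on $S_k$ and zero on every other $S_l$. Let $C\ge1$ bound the operator norms of these maps.

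Suppose that $\|X-X_i\|<C^{-2}$ for some $i$. The distance from $X$ to the line spanned by a unit vector $u$ is $\sqrt{1-(u^TX)^2}$, so the line of the first selected observation is at least as close to $X$ as that of $X_i$. The orthogonal projection $z=\sum_kz_k$ therefore satisfies $\|X-z\|<C^{-2}$, and
\begin{align*}
\|X-z_Y\|=\|P_Y(X-z)\|<1/C\le1.
\end{align*}
Thus $\theta(X,z_Y)$ is acute, with sine less than $1/C$. For $k\neq Y$ and every $v\in S_k$,
\begin{align*}
1=\|P_Y(X-v)\|\le C\|X-v\|,
\end{align*}
so $\sin\theta(X,z_k)\ge1/C$, which is also true if $z_k=0$. Hence $\theta(X,z_Y)<\arcsin(1/C)\le\theta(X,z_k)$, and the output is $Y$.

Now partition the unit vectors in $\bigcup_kS_k$ into $N'$ Borel cells of diameter less than $C^{-2}$. An error requires $X$ to be alone in its cell. At most $N'$ of the $n+1$ observations are alone in their cells, and symmetry gives $(n+1)L(g_n^{scr})\le N'$.
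\end{proof}

\end{document}
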